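# Limits of the Separation Principle for Decentralized Event–Triggered Observers, and Szemerédi's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how much communication an event–triggered observer can save when each sensor sees only its own output, and the estimation error must obey, for every input, an ISS estimate with linear gains and offset $\nu$. We consider linear plants in which no single sensor can tell the disturbance from the input, with an arbitrarily weak Gaussian dither on the input and the initial state. For $\nu=0$, the transmission times of the undisturbed run almost surely form a timetable which, with packets carrying output records, gives the same estimate on all trajectories without any triggering. For $\nu>0$ this holds on a finite horizon, up to a factor close to one, outside an event whose probability vanishes with $\nu$ uniformly over all schemes. The latter statement is equivalent to the multidimensional Szemerédi theorem. In particular, for a stable second order plant with an even number $k$ of sensors, the best probability of an idle period that no timetable can afford is, up to constants, the largest density of a subset of $\{1,\dots,\lceil1/\nu\rceil\}$ without $k$–term arithmetic progressions. Bounds on idle periods are also given for Lipschitz systems with input disturbances, including a robot with a flexible link.

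## I. Introduction

Event–triggered policies aim at using a network less often than a clock would. Etienne, Di Gennaro and Barbot [1] stabilize a class of nonlinear plants with sensors that neither talk to each other nor listen to the controller. They point out that their observer no longer converges independently of the state trajectory, and they ask whether such a separation principle can be kept under event–triggering.

Practical versions, with an offset in the error bound, were obtained in [2], [3]. Petri et al. [4] treat general nonlinear plants with decentralized sensors and an arbitrarily small offset, and argue that removing it would need a copy of the observer at each node. With such copies, and with sensors that listen to the network, the offset is removed in [5]. The closest lower bound is due to Antunes and Hespanha [6]. For one scheduler that knows the control policy, and under a regularity assumption, they construct a disturbance for which event–triggering fails to improve on both the $\ell_2$ gain and the rate of periodic control. This leaves room for large savings on typical trajectories.

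The objective of this paper is to determine what can be saved on typical trajectories with the sensors of [1], when separation is required with linear gains. The triggering rules and the observer are arbitrary. For linear plants satisfying a condition which holds, for instance, whenever each output is scalar and depends on the input, nothing can be saved over time–triggered output records at zero offset (Theorem 2). With an offset, the network may stay idle longer than any timetable allows. For a family of stable plants we identify the optimal probability of this event, up to constants, with an extremal function of additive combinatorics (Theorem 3). It is of order $\nu$ with two sensors, and decays more slowly than every power of $\nu$ with four.

Two ideas come from other fields. Replaying an adaptive schedule as a fixed one is classical in information–based complexity [7]. There the estimator chooses the measurements, so that silence carries no information, whereas here it does. Progression–free sets were used to design and to bound multiparty protocols by Chandra, Furst and Lipton [8].

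Section II describes the schemes considered. Section III proves a general bound on the probability of silence. Section IV applies it to linear and Lipschitz systems and gives the matching example. Section V treats the robot of [1], and Section VI concludes.

*Notation:* $|\cdot|$ is the maximum norm, $\|w\|_t$ is the essential supremum of $|w|$ on $[0,t]$, and $[N]=\{1,\dots,N\}$. The standard basis vectors are $e_i$. Smooth means $C^\infty$.

## II. Problem formulation and definitions

### A. Problem Statement and Event Triggering Policies

Consider the system
$$\dot x=f(x,u,w),\qquad y_j=h_j(x),\quad j=1,\dots,r, \tag{1}$$
with $f$ globally Lipschitz and $h_j$ continuous. The input $u$, with values in $\mathbb R^m$, is continuous. The disturbance $w$ is measurable and locally bounded.

We write $x(0)=\hat x_0+z_0$. The observer knows the *command* $\omega=(\hat x_0,u)$, but not the *perturbation* $d=(z_0,w)$. Each of these is called smooth if its second component is. The pair $(\omega,d)$ is an *experiment*, with state $x(t;\omega,d)$ and outputs $y_j(t;\omega,d)$.

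A *scheme* consists of the following.

1. A rule for each node $j$, which decides from $y_j|_{[0,t]}$ alone whether to transmit at time $t$, and what to send. Each node transmits at $t=0$, and finitely often in bounded intervals. Silence on a given interval is a Borel condition on $y_j$.
2. An observer, whose estimate $\hat x(t)$ is any function of $t$, $\hat x_0$, $u|_{[0,t]}$ and the packets sent up to $t$, with their times and senders.

Memory, computation and packet size are unrestricted. The sensor rules of [1] (read with a non–strict threshold) and of [4] are of this type. The observation error is $z=x-\hat x$.

### B. Definitions

Fix a full row rank matrix $F$, selecting the variables to be estimated, a continuous function $\beta>0$, and a constant $\gamma>0$. Let
$$\rho_t(d)=\beta(t)|z_0|+\gamma\|w\|_t .$$

**Definition 1 (Separation).** A scheme *separates with offset* $\nu\ge0$ if, in every experiment,
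$$|Fz(t)|\le\rho_t(d)+\nu,\qquad\forall\,t\ge0. \tag{2}$$

For $F=I$, $\beta(t)\to0$ and $\nu=0$, this is input–to–state stability (ISS) of the error with linear gains, whatever the trajectory. A Luenberger observer fed continuously has this property.

**Definition 2 (Dither).** A *dithered command* is a Gaussian random command whose Cameron–Martin space, on each bounded time interval, contains all smooth commands.

An example is $\hat x_0=x^\circ+\sigma\xi$, $u=u^\circ+\sigma(\xi'+W)$. Here $(x^\circ,u^\circ)$ is any command and $\sigma>0$ is arbitrarily small, while the standard Gaussian vectors $\xi,\xi'$ and the Brownian motion $W$ are independent. From now on a dithered command is fixed, and **all probabilities refer to the undisturbed experiment $(\omega,0)$**.

**Definition 3 (Pattern–free densities).** For a finite $P\subset\mathbb Z^q$ with at least two points, $\delta(P,N)$ is the largest density of a subset of $[N]^q$ containing no set $a+pP$ with $a\in\mathbb Z^q$ and $p$ a positive integer. We put
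$$\delta_q(N)=\delta(\{0,e_1,\dots,e_q\},N),\qquad \mu_{k,m}(N)=\delta([k]^m,N).$$

Thus $\delta_1(N)=1/N$, and $\mu_{k,1}$ concerns $k$–term arithmetic progressions. The multidimensional Szemerédi theorem [9] states that $\delta(P,N)\to0$ as $N\to\infty$, for every $P$. For $N\le M$, inclusion and covering by translates give
$$(N/M)^q\,\delta(P,N)\le\delta(P,M)\le2^q\,\delta(P,N). \tag{3}$$

## III. Main result

### A. Hypotheses on a Perturbation that No Single Node Can Detect

Fix times $t,s_1,\dots,s_r\ge0$, a perturbation $d$, a number $\eta>0$, and a Borel set $U$ of commands on a bounded interval containing these times. We assume the following for all $\omega\in U$ and $\varepsilon\in[0,1]$.

- $(A_1)$ $y_j(\cdot\,;\omega,\varepsilon d)=y_j(\cdot\,;\omega,0)$ on $[0,s_j]$, for each $j$;
- $(A_2)$ $y_j(\cdot\,;\omega,\varepsilon d)=y_j(\cdot\,;\omega+\varepsilon v_{i(j)},0)$ on $[0,t]$, for each $j$, where $v_1,\dots,v_q$ are fixed smooth commands and $i(j)\in[q]$ are fixed indices;
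- $(A_3)$ $|F(x(t;\omega,\varepsilon d)-x(t;\omega,0))|\ge\varepsilon(\rho_t(d)+\eta)$.

**Remark 1.** By $(A_1)$, the perturbation leaves no trace at node $j$ before $s_j$. By $(A_2)$, each node can attribute what it sees to a change of command, and different nodes may use different changes. By $(A_3)$, the observer cannot afford to miss the perturbation.

Given a scheme that separates with offset $\nu$, let $S$ be the set of $\omega\in U$ such that, in the experiment $(\omega,0)$, each node $j$ is silent on $(s_j,t]$. This interval is empty if $s_j\ge t$.

**Lemma 1.** *Assume $(A_1)$–$(A_3)$ and let $\varepsilon\in[0,1]$. If $\omega,\omega+\varepsilon v_1,\dots,\omega+\varepsilon v_q$ all belong to $S$, then $\varepsilon\eta\le2\nu$.*

*Proof.* Compare the experiments $(\omega,0)$ and $(\omega,\varepsilon d)$. By $(A_1)$, node $j$ sends the same packets on $[0,s_j]$. On $(s_j,t]$ it is silent in the first experiment, since $\omega\in S$. It is silent in the second by $(A_2)$, since $\omega+\varepsilon v_{i(j)}\in S$. Hence $\hat x(t)$ is the same in both. Adding the two instances of (2) and using $(A_3)$,
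$$\varepsilon(\rho_t(d)+\eta)\le\varepsilon\rho_t(d)+2\nu .\qquad\blacksquare$$

**Lemma 2.** *Let $(b_a)$ be a finite family of smooth commands, of Cameron–Martin norm at most $R$, spanning a space of dimension at most $q$. Let $S'$ be a Borel set such that, for every command $\omega$, at most a fraction $\delta$ of the indices $a$ satisfy $\omega+b_a\in S'$. Then*
$$\mathbb P(S')\le2^{q/2}e^{R^2/2}\delta .$$

*Proof.* Let $V$ be the span, with the Cameron–Martin norm $\|\cdot\|$. The dithered command has the law of $\omega^\perp+g$, with $g$ standard Gaussian in $V$ and independent of $\omega^\perp$ [10]. Since $\|v\|^2/4\le\|v+b_a\|^2/2+\|b_a\|^2/2$, the density of $g-b_a$ is at most $2^{q/2}e^{R^2/2}$ times that of $\sqrt2g$. Therefore
$$\mathbb P(S')\le2^{q/2}e^{R^2/2}\,\mathbb P(\omega^\perp+\sqrt2g+b_a\in S').$$
Averaging over $a$ gives the claim. $\blacksquare$

**Theorem 1.** *Assume $(A_1)$–$(A_3)$. There is a constant $C$, depending only on the dither and on $v_1,\dots,v_q,\eta$, such that every scheme separating with offset $\nu\in(0,1]$ satisfies*
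$$\mathbb P(S)\le C\,\delta_q(\lceil1/\nu\rceil).$$
*If $\nu=0$, then $\mathbb P(S)=0$.*

*Proof.* Let $N\ge1$ satisfy $2N\nu<\eta$, and put $b_a=N^{-1}\sum_ia_iv_i$ for $a\in[N]^q$. Fix $\omega$. If the set $\{a:\omega+b_a\in S\}$ contained $a,a+pe_1,\dots,a+pe_q$ with $p\ge1$, Lemma 1 with $\varepsilon=p/N$ would give $\eta\le2N\nu$. So this set has density at most $\delta_q(N)$. Lemma 2, with $R=\sum_i\|v_i\|$, yields
$$\mathbb P(S)\le2^{q/2}e^{R^2/2}\delta_q(N).$$
For $\nu=0$, let $N\to\infty$. For $0<\nu<\eta/2$, take the largest allowed $N$ and use (3). For $\nu\ge\eta/2$ it suffices to enlarge $C$. $\blacksquare$

## IV. Examples of Systems Fitting into the Framework

### A. Linear Systems

Consider
$$\dot x=Ax+Bu+Dw,\qquad y_j=C_jx, \tag{4}$$
under the following hypothesis.

- $(H_1)$ For each $j$ there is a real rational matrix $R_j$, not necessarily proper or stable, such that
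$$C_j(sI-A)^{-1}D=C_j(sI-A)^{-1}B\,R_j(s).$$

This holds if $D=B$. It also holds, for any $D$, if each $y_j$ is scalar with a nonzero transfer function from $u$. Let $q\le r$ be the number of distinct $R_j$. We write $x(t;\omega,d)=x(t;\omega,0)+x_d(t)$.

A *timetable* $\mathcal T$ assigns to each node a locally finite set of transmission times containing $0$. Let $s_j(t)$ be the last time of node $j$ in $[0,t]$. A perturbation is *hidden at $t$* if $C_jx_d=0$ on $[0,s_j(t)]$ for all $j$. Define
$$\Theta(\mathcal T,t)=\sup\{|Fx_d(t)|:\ d\text{ hidden at }t,\ \rho_t(d)\le1\}.$$
We call $\mathcal T$ *admissible* if $\Theta(\mathcal T,t)\le1$ for all $t$. The next lemma is the usual Hahn–Banach argument of optimal recovery, due to Smolyak (see [7]).

**Lemma 3.** *Let each node send, at the times of $\mathcal T$, the record of its output so far. There is an observer such that $|Fz(t)|\le\Theta(\mathcal T,t)\rho_t(d)$ in every experiment, and no observer achieves a smaller factor.*

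*Proof.* Fix $t$ and a row $F_i$, and let $\ell(d)=F_ix_d(t)$. Extend the restriction of $\ell$ to the hidden subspace to a linear functional $\tilde\ell$ with $|\tilde\ell|\le\Theta(\mathcal T,t)\rho_t$. Then $\ell-\tilde\ell$ vanishes on hidden perturbations, so it is a function of the signals $C_jx_d|_{[0,s_j(t)]}$, which the observer knows. Choose $\hat x(t)$ so that, for each $i$,
$$F_i\hat x(t)=F_ix(t;\omega,0)+(\ell-\tilde\ell)(d).$$
The error in row $i$ is $\tilde\ell(d)$. Conversely, hidden perturbations $d$ and $-d$ give the same packets, so one of them causes an error of at least $|Fx_d(t)|$. $\blacksquare$

**Lemma 4.** *Under $(H_1)$, every smooth perturbation satisfies $(A_2)$ for all commands, with $q$ as above.*

*Proof.* Extend $w$ smoothly to negative times, so that it vanishes before $-1$. Split $R_j$ into a polynomial part and a strictly proper part, and let $u_j$ be its causal response to $w$. This signal is smooth and vanishes before $-1$.

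Let $\tilde x$ and $\tilde x^j$ be the responses of (4), from rest at time $-1$, to $w$ alone and to $u_j$ alone. By $(H_1)$, $C_j\tilde x=C_j\tilde x^j$. Since $x_d(t)=e^{At}(z_0-\tilde x(0))+\tilde x(t)$, the command
$$\big(z_0-\tilde x(0)+\tilde x^j(0),\ u_j\big)$$
produces the output $C_jx_d$ at node $j$. It depends on $j$ only through $R_j$. Linearity gives $(A_2)$. $\blacksquare$

The next lemma makes a hidden perturbation smooth, and keeps it hidden slightly longer.

**Lemma 5.** *For each $T>0$ there is $c$ with the following property. Let $0\le s_j\le t\le T$ and $0<\tau\le1$. Let $d=(z_0,w)$ satisfy $|z_0|+\|w\|_t\le1$, $w=0$ after $t$, and $C_jx_d=0$ on $[0,s_j]$ for all $j$. Then there is a smooth $d'=(z_0,w')$ such that*
$$\|w'\|_T\le\|w\|_t+c\tau,\qquad\|x_{d'}-x_d\|_T\le c\tau,$$
*and $C_jx_{d'}=0$ on $[0,s_j+\tau]$ whenever $s_j>0$.*

*Proof.* Let $J=\{j:s_j>0\}$. Let $\mathcal V$ be the subspace of states from which some bounded disturbance, with $u=0$, keeps all the outputs $C_jx$, $j\in J$, at zero for a positive time.

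Such a trajectory initially stays in $\mathcal V$, so $Ax+Dw\in\mathcal V$ almost everywhere near $0$. Let time tend to $0$ along a sequence of such points on which $w$ converges. This gives a vector $\bar w$, bounded by the essential supremum of $|w|$, with $Ax(0)+D\bar w\in\mathcal V$. Applying this to a basis of $\mathcal V$ gives a matrix $K$, depending only on $J$, with $(A+DK)\mathcal V\subset\mathcal V$. Applying it to $d$ gives $\bar w$ with
$$|\bar w|\le\|w\|_t,\qquad z_0\in\mathcal V,\qquad Az_0+D\bar w\in\mathcal V .$$

Define, on the whole real line,
$$\dot x^0=Ax^0+Dw^0,\qquad w^0=\bar w+K(x^0-z_0),\qquad x^0(0)=z_0 .$$
Since $\dot x^0=(A+DK)(x^0-z_0)+Az_0+D\bar w$, the trajectory $x^0$ stays in $\mathcal V$. There are finitely many sets $J$, so $x^0,w^0$ and their first derivatives are uniformly bounded on $[-2,T]$.

Extend $(x_d,w)$ to negative times by $(x^0,w^0)$, and put $x^1=x_d-x^0$. Then $x^1$ vanishes on $(-\infty,0]$ and is uniformly Lipschitz on $[-2,T]$. Moreover, $C_jx^1=0$ on $(-\infty,s_j]$ for $j\in J$.

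Let $\chi$ be a smooth probability density supported in $[\tau,2\tau]$, and set
$$w'=w^0+\chi*(w-w^0).$$
By time invariance, $x_{d'}=x^0+\chi*x^1$. This gives the claims on the state and the outputs. Finally, write $w'=\chi*w+(w^0-\chi*w^0)$. The last term is $O(\tau)$ on $[0,T]$. Also $|w|\le\|w\|_t+O(\tau)$ almost everywhere on $[-2\tau,T]$, because $w^0(0)=\bar w$. $\blacksquare$

**Theorem 2.** *Assume $(H_1)$. Let $\mathcal T(\omega)$ be the timetable produced in the experiment $(\omega,0)$ by a scheme that separates with offset $\nu$.*

*(i) If $\nu=0$, then $\mathcal T(\omega)$ is almost surely admissible.*

*(ii) For all $T,\kappa>0$ there is $C$, independent of the scheme and of $\nu\in(0,1]$, such that*
$$\sup_{t\le T}\Theta(\mathcal T(\omega),t)\le1+\kappa$$
*outside an event of probability at most $C\delta_q(\lceil1/\nu\rceil)$.*

*Proof.* Fix $T,\kappa$, and put $2\eta=\kappa\min\{\gamma,\min_{[0,T]}\beta\}$. Suppose that $\Theta(\mathcal T(\omega),t)>1+\kappa$ for some $t\le T$. Then there is a hidden $d$, with $w=0$ after $t$ and $|z_0|+\|w\|_t=1$, such that
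$$|Fx_d(t)|>(1+\kappa)\rho_t(d)\ge\rho_t(d)+2\eta .$$

Round each $s_j(t)$ up, and $t$ down, to multiples $s_j'$, $t'$ of $\tau$. Each node $j$ is silent on $(s_j',t']$. Let $d'$ be given by Lemma 5. The function $x_d$ is uniformly Lipschitz and $\beta$ is uniformly continuous on $[0,T]$. Hence, for a small $\tau$ depending only on the plant and on $F,\beta,\gamma,T,\kappa$,
$$C_jx_{d'}=0\ \text{ on }[0,s_j']\quad\forall j,\qquad|Fx_{d'}(t')|\ge\rho_{t'}(d')+\eta . \tag{5}$$
When $s_j(t)=0$, the first condition is just $C_jz_0=0$.

There are finitely many tuples $(s_1',\dots,s_r',t')$. For each tuple admitting a smooth solution of (5), fix one, independently of the scheme. By (5) and Lemma 4, it satisfies $(A_1)$–$(A_3)$ for all commands. We have shown that $\omega$ lies in one of the corresponding sets $S$. Theorem 1 and a union bound give (ii). For $\nu=0$ these sets are null, and (i) follows by letting $\kappa\to0$ and $T\to\infty$ along sequences. $\blacksquare$

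**Remark 2.** At zero offset one can therefore run the scheme once, note its transmission times, and discard the triggering rules. By Lemma 3, these times almost surely guarantee (2) for *all* commands and perturbations. Any cost of the timetable, such as the average packet rate, is almost surely at least its infimum over admissible timetables. This bound is exact, since every admissible timetable defines a separating scheme.

Output records appear because the event–triggered packets are unrestricted. They are not needed for periodic event–triggering.

**Corollary 1.** *Assume $(H_1)$ and $\nu=0$. Suppose that the nodes send only current samples $y_j(t)$, at multiples of a fixed period. Then, almost surely, sending only samples at the times of $\mathcal T(\omega)$ allows (2) with $\nu=0$ in every experiment.*

*Proof.* Call $d$ hidden at $t$ if each $C_jx_d$ vanishes at the times of node $j$ in $[0,t]$. The proof of Lemma 3 is unchanged. If the timetable is not admissible in this sense, some hidden $d$ has $|Fx_d(t)|>\rho_t(d)$. Setting $w=0$ after $t$ and increasing $t$ slightly, we may take $t$ rational.

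Mollifying $w$ does not increase its norm, and changes $x_d$ by $o(1)$ uniformly on $[0,t]$. The linear map from disturbances to the finitely many samples has a finite–dimensional range. Smooth disturbances have a dense image in this range, and so cover it. Hence a smooth correction of norm $o(1)$ makes the perturbation hidden again, and the strict inequality survives.

There are countably many pairs of a rational $t$ and a timetable on $[0,t]$. For each pair having such a smooth $d$, let $S$ be the set of commands producing exactly that timetable. Lemma 1 holds for this $S$: by Lemma 4 the transmission times agree in the two experiments, and the samples agree because $d$ is hidden. The proof of Theorem 1 then gives $\mathbb P(S)=0$. $\blacksquare$

### B. Stable Systems for Which the Order in $\nu$ Is Exact

Let $m\ge1$, let $k\ge2$ be even, and put $\Lambda=\{\pm1,\pm3,\dots,\pm(k-1)\}^m$. Consider
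$$\dot x_1=-x_1+u,\qquad\dot x_2=-x_2+w,\qquad y_\lambda=x_1+\lambda x_2,\quad\lambda\in\Lambda, \tag{6}$$
with $x_1\in\mathbb R^m$, $x_2\in\mathbb R$, and one node for each $\lambda$. Hypothesis $(H_1)$ holds with $R_\lambda=\lambda$. For $m=1$ this is a second order plant with $k$ scalar sensors. We require
$$|z(t)|\le e^{-t}|z_0|+\tfrac12\|w\|_t+\nu . \tag{7}$$

Fix $L\in(\ln2,\ln4)$. If a timetable has no packet in $(0,L]$, the perturbation $z_0=0$, $w\equiv1$ is hidden at $L$, so
$$\Theta(\mathcal T,L)\ge2(1-e^{-L})>1. \tag{8}$$
Scaling this perturbation shows that no time–triggered scheme with such an idle period satisfies (7), whatever $\nu$ is. Let $\pi(\nu)$ be the supremum, over all schemes satisfying (7), of the probability that no packet is sent in $(0,L]$.

**Theorem 3.** *There are $c,C>0$, depending only on $k,m,L$ and the dither, such that*
$$c\,\mu_{k,m}(\lceil1/\nu\rceil)\le\pi(\nu)\le C\,\mu_{k,m}(\lceil1/\nu\rceil),\qquad0<\nu\le1 .$$
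*The lower bound is attained by a scheme sending only current samples, at multiples of $\ln2$.*

*Proof. Upper bound.* Choose a smooth $w$, supported in $(0,L)$, with $|w|\le1$ and
$$\alpha=\int_0^Le^{-(L-\theta)}w(\theta)\,d\theta>\tfrac12 .$$
Let $d=(0,w)$, and let $v(a)$ be the command $(0,aw)$, for $a\in\mathbb R^m$. Then
$$y_\lambda(\cdot\,;\omega,\varepsilon d)=y_\lambda(\cdot\,;\omega+\varepsilon v(\lambda),0),\qquad\varepsilon\in\mathbb R .$$

Let $S$ be the set of commands whose undisturbed run has no packet in $(0,L]$. Suppose that $\varepsilon>0$ and $\omega+\varepsilon v(\lambda)\in S$ for all $\lambda\in\Lambda$. Since $\Lambda=-\Lambda$, all nodes are silent on $(0,L]$ in both experiments $(\omega,\pm\varepsilon d)$. The packets at time $0$ also agree, so $\hat x(L)$ is the same. The two values of $x_2(L)$ differ by $2\alpha\varepsilon$, and (7) gives
$$(2\alpha-1)\varepsilon\le2\nu .$$

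Take $N$ with $2N\nu<2\alpha-1$, and put $b_a=(2/N)v(a)$ for $a\in[N]^m$. A grid $a+p[k]^m$ is a translate of $(p/2)\Lambda$, so it corresponds to $\varepsilon=p/N$ above. Hence, for every $\omega$, the set $\{a:\omega+b_a\in S\}$ contains no such grid. Lemma 2 gives $\mathbb P(S)\le C\mu_{k,m}(N)$, and we conclude by (3), as in Theorem 1.

*Lower bound.* Let $N=\lceil1/\nu\rceil$. Let $E\subset[N]^m$ have density $\mu_{k,m}(N)$ and contain no grid $a+p[k]^m$, $p\ge1$. Put
$$Q=\bigcup_{a\in E}\{\zeta\in\mathbb R^m:\ |N\zeta-a|\le1/5\},\qquad t_i=i\ln2 .$$
For even $i$, all nodes send their samples at $t_i$. For odd $i$, node $\lambda$ sends its sample at $t_i$ unless
$$\Delta y_\lambda:=y_\lambda(t_i)-\tfrac12y_\lambda(t_{i-1})\in Q .$$
The observer integrates (6) with $w=0$, starting from $\hat x_0$. When packets arrive it takes one of them, say from node $\lambda$, and resets $\hat x_2$ to $e_1^T(y_\lambda-\hat x_1)/\lambda_1$.

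Suppose that all nodes are silent at $t_i$, with $i$ odd. With the same notation $\Delta$ for the states,
$$\Delta y_\lambda=\Delta x_1+\lambda\,\Delta x_2,\qquad\Delta x_2=\int_{t_{i-1}}^{t_i}e^{-(t_i-\theta)}w(\theta)\,d\theta .$$
Each $N\Delta y_\lambda$ is within $1/5$ of a point $a_\lambda\in E$. The $l$–th coordinate of $a_\lambda$ is obtained by rounding, so it depends only on $\lambda_l$. Raising $\lambda_l$ by $2$ changes it by an integer within $2/5$ of $2N\Delta x_2$. There is only one such integer, say $p$. If $p\ne0$, the points $a_\lambda$ form a grid of step $|p|$ in $E$, which is excluded. Hence $p=0$, and
$$|\Delta x_2|\le\frac1{5N}\le\nu .$$

We now verify (7). At all times $|z_1(t)|\le e^{-t}|z_0|$. After a reset, $|z_2|\le|z_1|$. At a silent $t_i$, a reset took place at $t_{i-1}$ and $z_2(t_i)=\frac12z_2(t_{i-1})+\Delta x_2$. In both cases,
$$|z_2(t_i)|\le e^{-t_i}|z_0|+\nu .$$
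On $[t_i,t_{i+1})$ we have $\dot z_2=-z_2+w$, and the disturbance contributes at most $\frac12\|w\|_t$. This proves (7).

In the undisturbed experiment $\Delta x_2=0$. The network is then idle on $(0,\ln4)$ whenever
$$\Delta x_1=\int_0^{t_1}e^{-(t_1-\theta)}u(\theta)\,d\theta\in Q .$$
This Gaussian vector is nondegenerate, since smooth inputs give it every value. Its density is therefore bounded below on $[0,2]^m$. The set $Q$ lies in this cube and has volume $(2/5)^m\mu_{k,m}(N)$, which completes the proof. $\blacksquare$

**Remark 3.** The probability in Theorem 2(ii) tends to zero by the multidimensional Szemerédi theorem. Conversely, by (8) and Theorem 3, its uniform convergence to zero for the plants (6) forces $\mu_{k,m}(N)\to0$ for all $m$ and all even $k$. Every finite pattern fits in such a grid, so this is that theorem again. The two statements are equivalent.

**Remark 4.** Take $m=1$. With two sensors, $\pi(\nu)$ is of order $\nu$. With four, Behrend's bound $\mu_{4,1}(N)\ge e^{-c\sqrt{\ln N}}$ [11] and the Green–Tao bound $\mu_{4,1}(N)=O((\ln N)^{-c'})$ [12] give, for small $\nu$ and some $c_1,c_2>0$,
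$$e^{-c_1\sqrt{\ln(1/\nu)}}\le\pi(\nu)\le(\ln(1/\nu))^{-c_2}.$$
So no power of $\nu$ can replace $\delta_q$ in Theorem 2. Better bounds for progressions, such as those announced in [13], transfer directly. Theorem 3 concerns idle periods: its scheme does not send fewer packets than a single periodic node.

**Remark 5.** Hypothesis $(H_1)$ cannot be dropped. A node reading both $y_\lambda$ and $y_{-\lambda}$ knows the state. It can send the state at time $0$, and then only when $|x_2(t)-e^{-(t-s)}x_2(s)|$ reaches $\nu>0$, where $s$ is its last transmission time. This satisfies (7), with no further packet when $w=0$.

### C. Nonlinear Lipschitz Systems

Consider a disturbance acting on the input, such as an actuation error:
$$\dot x=f(x,u+w),\qquad y_j=h_j(x), \tag{9}$$
with $f$ globally Lipschitz and of class $C^1$. Let $\Gamma_\omega(s,t)$ be the supremum of $|F\xi(t)|$ over $|w|\le1$, where
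$$\dot\xi=\frac{\partial f}{\partial x}\xi+\frac{\partial f}{\partial u}w,\qquad\xi(s)=0,$$
and the Jacobians are evaluated along the experiment $(\omega,0)$.

**Corollary 2.** *If a scheme for (9) separates with zero offset then, almost surely, $\Gamma_\omega(s,t)\le\gamma$ for every interval $(s,t)$ without packets.*

*Proof.* For each pair of rationals $0\le s'<t'$, fix a countable family of smooth functions supported in $(s',t')$ and bounded by $1$, which is $L^1$–dense in the unit ball of $L^\infty(s',t')$.

Suppose that $(s,t)$ is idle and $\Gamma_\omega(s,t)>\gamma$. By continuity, there are rationals $s<s'<t'<t$ and a member $w$ of their family with $|F\xi(t')|>\gamma$. Solutions are differentiable with respect to parameters, so for some integer $l\ge1$,
$$|F(x(t';\omega,(0,\varepsilon w))-x(t';\omega,0))|\ge(\gamma+1/l)\varepsilon,\qquad0\le\varepsilon\le1/l .$$
Let $U$ be the closed set of commands with this property. Then $(A_1)$–$(A_3)$ hold at time $t'$, with $s_j=s'$, $d=(0,w/l)$, $q=1$, $v_1=(0,w/l)$ and $\eta=1/l^2$. By Theorem 1, $\omega$ lies in one of countably many null sets. $\blacksquare$

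## V. Application to a Robot with a Flexible Link

The benchmark of [1], with an input disturbance, is
$$\begin{aligned}\dot x_1&=x_2,&\dot x_2&=-48.6(x_1-x_3)-1.25x_2+21.6(u+w),\\ \dot x_3&=x_4,&\dot x_4&=19.5(x_1-x_3)+3.3\sin x_3,\end{aligned}$$
with nodes $y_1=x_1$ and $y_2=x_2$. We require (2) for the motor speed, $F=e_2^T$, with $\gamma\le1$.

Let $\xi$ be the difference between a disturbed and an undisturbed trajectory, with the same input, which coincide at the start of a window of length $L\le0.05$. Let $\theta\in(0,L]$ be the time elapsed in the window. Let $M$ and $M_3$ be the suprema of $|\xi_2|/\theta$ and $|\xi_3|/\theta^2$, both finite.

Then $|\xi_1|\le M\theta^2/2$ and $|\ddot\xi_3|\le19.5|\xi_1|+22.8|\xi_3|$. Hence $M_3\le(9.75M+22.8M_3)L^2/12$, and so $M_3\le0.003M$. Integrating the second equation,
$$\Big|\xi_2(\theta)-21.6\int_0^\theta w\Big|\le(8.15L^2+0.625L)M\theta\le0.052M\theta .$$
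Thus $M\le22.8\|w\|_\infty$, and the right–hand side is at most $1.19\,\theta\|w\|_\infty$.

Take a smooth $w$ supported in the window, with $0\le w\le1$ and integral close enough to $L$. The disturbance $\varepsilon w$ then gives $\xi_2(L)\ge20.4L\varepsilon$, for every command. If $20.4L>\gamma$, Theorem 1 applies with $q=1$ and $\eta=20.4L-\gamma$. Consequently, for every scheme satisfying (2):

- a given window of length $L\in(\gamma/20.4,\,0.05]$ is idle with probability $O(\nu)$;
- if $\nu=0$, almost surely no idle period exceeds $\gamma/20.4$ s, which is less than the period of $0.05$ s used for comparison in [1].

These bounds use only experiments with $z_0=0$, and for that requirement the second is within $12\%$ of the optimum. Indeed, the initial state and the record of $x_1$ determine the whole state. If node 1 sends its record every $\gamma/22.8$ s, open–loop prediction between packets gives $|z_2(t)|\le\gamma\|w\|_t$.

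## VI. Conclusion

We have examined the separation question of [1] when the error estimate has linear gains and each sensor sees only its own output. For linear plants satisfying $(H_1)$, exact separation forces the event times, on almost every dithered run, to form a timetable that needs no triggering. A small offset permits exceptions, and for the plants (6) their optimal probability has the order of a Szemerédi extremal density.

These results do not limit the savings along the unforced closed–loop trajectories studied in [1], and they do not cover gains with infinite slope at the origin. Two questions remain open: the exact saving for linear plants violating $(H_1)$, and a counterpart of Theorem 2 for nonlinear plants whose disturbance does not act through the input.
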